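\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\NE}{\mathcal{N}}
\newcommand{\dH}{\dim_{H}}

\begin{document}

\title{The maximal dimension of non-escaping sets\\ of linear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For linear control systems whose control range is a compact convex neighborhood of the origin, we determine the largest Hausdorff dimension of the set of initial states which, under one control function, do not tend to infinity. It is an integer or a half-integer, and generic controls attain it. For chains of integrators we also determine, for every point of the closed Poincar\'e hemisphere, the largest dimension of the set of initial states whose trajectories accumulate at this point.
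\end{abstract}

\noindent\textit{AMS 2020 subject classification}: 93C05, 93B05, 37C45, 28A78

\section{Introduction}

This paper concerns the long-time behavior, for one control function and many initial states, of linear control systems
\begin{equation}\label{linear}
\dot x(t)=Ax(t)+Bu(t),\qquad u\in\U=\{u\in L^\infty(\R,\R^m)\mid u(t)\in U\text{ a.e.}\}.
\end{equation}
Here $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and $U$ is a compact convex neighborhood of $0\in\R^m$. The solutions are written as $\varphi(t,x,u)$. The map $h^1(x)=(x,1)/\|(x,1)\|$ identifies $\R^n$ with the open northern hemisphere $\mathbb S^{n,+}$ of the Poincar\'e sphere, whose equator $\mathbb S^{n,0}$ consists of the points at infinity. Let $\omega(x,u)$ be the set of limit points of $h^1(\varphi(t,x,u))$ for $t\to\infty$.

Colonius and Santana \cite[Corollary 1]{CS} show that $\omega(x,u)$ lies in a chain control set on the sphere. They construct stable manifolds for the sets at infinity which belong to the nonzero Lyapunov exponents of $A$. For positive exponents and fixed $u$, this gives sets $W^-(u,s)\subset\R^n$ of states tending to infinity, with a bound on the dimension of their local versions \cite[Corollary 3 and Theorem 9]{CS}. The exponent zero is excluded from this construction. We ask which dimension bounds hold when it is admitted, and consider
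\[
W(u,s)=\{x\in\R^n\mid s\in\omega(x,u)\},\qquad
\NE(u)=\Big\{x\in\R^n\ \Big|\ \liminf_{t\to\infty}\|\varphi(t,x,u)\|<\infty\Big\}.
\]
The \emph{non-escaping set} $\NE(u)$ consists of the states whose limit set is not contained in the equator. For hyperbolic $A$ it is a translate of the stable subspace $L^-$. In the presence of Jordan blocks on the imaginary axis, it need not even be a countable union of manifolds.

The underlying geometry is as follows. The difference of two trajectories with the same control does not depend on that control. Hence the initial states in a bounded set which are in a given ball at a late time form a thin plate, whose shape is governed by $A$. The control determines its position. Upper bounds come from counting and covering plates. For lower bounds we move the plate through a Cantor set of positions, and the main task is to do so in the available time.

The chain control sets on the Poincar\'e sphere were determined by Colonius, Santana, and Viscovini \cite{CSV}. The long-time behavior for one initial state and all controls is the subject of the theory of limit shapes of reachable sets; cf.\ Goncharova and Ovseevich \cite{GO}. Our sets are limsup sets of thin bodies, as in the shrinking target problem for toral maps; cf.\ Hill and Velani \cite{HV} and Hu, Persson, Wu, and Zhang \cite{HPWZ}. For general lower bounds under assumptions on the distribution of the bodies see Koivusalo and Rams \cite{KR}. We use Falconer's sets with large intersections \cite{Fal}, and one upper bound uses piecewise polynomial approximation in the manner of Yomdin's quantitative Sard theorem \cite{Yom}. We know of no earlier determination of the dimensions of $\NE(u)$ or $W(u,s)$ for nontrivial Jordan blocks on the imaginary axis.

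There are two main results. Theorem \ref{thmN} holds for every pair $(A,B)$ and gives
\begin{equation}\label{formula}
\max_{u\in\U}\dH\NE(u)=\dim L^-+d_0,\qquad
d_0:=\sum_j\Big\lceil\frac{\nu_j}{2}\Big\rceil+
\begin{cases}
0&\text{if all }\nu_j=1,\\
1&\text{if some }\nu_j\text{ is even},\\
\frac12&\text{otherwise.}
\end{cases}
\end{equation}
If the imaginary eigenvalues are controllable, the $\nu_j$ are the sizes of their Jordan blocks in the complex Jordan form; the general definition is in Section \ref{prelim}. Under this controllability assumption and for generic $u$, the same dimension is attained by the states whose limit set is the closure of the image of the entire chain control set. Theorem \ref{thmW} determines $\max_u\dH W(u,s)$ for the chain of $n\ge2$ integrators and every $s$ in the closed hemisphere. At infinity further fractions occur, for instance $23/7$ for $n=4$. We do not determine the dimensions at infinity for other systems.

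Section \ref{prelim} fixes notation and gives a criterion for generic lower bounds. Section \ref{plates} describes the plates and their Cantor families. The two theorems are proved in Sections \ref{secN} and \ref{secW}. The examples in Section \ref{examples} include a description of all non-escaping sets of the double integrator.

\textbf{Notation.} Hausdorff dimension is $\dH$, and $a_+=\max(a,0)$. The letters $c,C$ denote positive constants which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Results of \cite{CS} are numbered as in its arXiv version.

\section{Preliminaries}\label{prelim}

\subsection{The hyperbolic and the central part}

With the weak$^*$ topology, $\U$ is compact and metrizable, and $\varphi$ and the shift on $\U$ are continuous; cf.\ Kawan \cite[Propositions 1.15 and 1.17]{Kaw}. A property holds for \emph{generic} $u$ if it holds on a dense $G_\delta$ subset of $\U$.

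Let $\R^n=L^+\oplus L^0\oplus L^-$ be the decomposition into the unstable, center, and stable subspaces of $A$, and let $\pi^0$ be the projection to $L^0$. The equation induced on $L^+\oplus L^-$ has a unique solution $e(u,t)$ which is bounded on $\R$. It is the convolution of $u$ with an exponentially decaying kernel, hence continuous in $(u,t)$. By \cite[Theorem 3(ii)]{CS}, the unique chain control set of (\ref{linear}) is
\[
E=\{e(v,0)+z\mid v\in\U,\ z\in L^0\}.
\]
Put $\varphi^0=\pi^0\varphi$. For $x=e(u,0)+z+w$ with $z\in L^0$ and $w\in L^+\oplus L^-$ one has
\begin{equation}\label{split}
\varphi(t,x,u)=e(u,t)+\varphi^0(t,z,u)+e^{At}w .
\end{equation}

Write $A|_{L^0}=S+N$ with commuting semisimple $S$ and nilpotent $N$. The maps $e^{St}$, $t\in\R$, are uniformly bounded. Define
\[
R^0=L^0\cap\operatorname{Im}[B\ AB\cdots A^{n-1}B],\qquad V=\{z\in L^0\mid Nz\in R^0\}.
\]
Then $R^0$ is the controllable subspace of the system induced on $L^0$. The spaces $R^0\subset V$ are invariant under $S$, $N$, and $\varphi^0(t,\cdot,u)$. The numbers $\nu_j$ in (\ref{formula}) are the sizes of the Jordan blocks of the real nilpotent map $N|_V$, so that $\sum\nu_j=\dim V$; for $V=\{0\}$ we have $d_0=0$. Controllability of the imaginary eigenvalues means $R^0=L^0$, and then $V=L^0$.

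We identify a block of size $\nu$ with the real polynomials $z(\xi)$ of degree less than $\nu$, in such a way that $N=d/d\xi$. Thus $(e^{Nt}z)(\xi)=z(t+\xi)$. The derivatives $z^{(i)}(0)$ in all blocks serve as coordinates on $V$.

\subsection{Sets with large intersections}

Let $|Q|$ be the side length of a half-open dyadic cube $Q\subset V$. For $Z\subset V$ let $\mathcal M^\alpha(Z)$ be the infimum of $\sum|Q_i|^\alpha$ over all covers of $Z$ by dyadic cubes. For $0<D\le\dim V$, the class $\mathcal G^D$ consists of the $G_\delta$ sets $Z$ such that for every $\alpha\in(0,D)$ there is $c>0$ with
\begin{equation}\label{content}
\mathcal M^\alpha(Z\cap Q)\ge c|Q|^\alpha\quad\text{for all dyadic cubes }Q.
\end{equation}
Such a set has dimension at least $D$ in every nonvoid open set. The next theorem is due to Falconer \cite{Fal}; for this form of the definition cf.\ Bugeaud \cite{Bug} and Persson and Reeve \cite[Section 1.1]{PR}.

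\begin{theorem}\label{thmF}
The class $\mathcal G^D$ is closed under countable intersections.
\end{theorem}

If (\ref{content}) holds for some $\alpha\le\dim V$, it holds for all smaller exponents. It also suffices to verify it for $|Q|\le r_0$, where $r_0$ is a power of $2$. Indeed, given a larger cube $Q$ and a cover of $Z\cap Q$ by disjoint dyadic subcubes, partition $Q$ into the covering cubes of side greater than $r_0$ and cubes of side $r_0$. Then use that $\sum|Q'|^\alpha\ge|Q|^\alpha$ for every dyadic partition of $Q$.

Fix $D\in(0,\dim V]$ and a dyadic cube $Q_0$. We consider the following condition on a continuous function $f:[0,\infty)\times V\times\U\to[0,\infty)$.

\begin{itemize}
\item[(H)] For some sequence of exponents $\alpha\le D$ tending to $D$ and every $\varepsilon>0$, there are $c,r_0>0$, depending on $\alpha$ and $\varepsilon$, with the following property. Given a dyadic cube $Q\subset Q_0$ with $|Q|\le r_0$, a control $u_0\in\U$, and $T_0\in\mathbb N$, there are $u\in\U$ with $u=u_0$ on $(-\infty,T_0]$, a time $T_1$, and a set $K$ with $\overline K\subset Q$ such that
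\[
\mathcal M^\alpha(K)\ge c|Q|^\alpha\quad\text{and}\quad \min_{T_0\le t\le T_1}f(t,z,u)\le\varepsilon\ \text{ for all }z\in K.
\]
\end{itemize}

\begin{proposition}\label{baire}
Suppose that every $f$ in a countable family satisfies (H). Then, for generic $u$,
\[
Z(u)=\Big\{z\in V\ \Big|\ \liminf_{t\to\infty}f(t,z,u)=0\text{ for all }f\text{ in the family}\Big\}
\]
is a $G_\delta$ set of dimension at least $D$ in every nonvoid open subset of $Q_0$.
\end{proposition}

\begin{proof}
The set $Z(u)$ is the intersection, over $f$ and $i\in\mathbb N$, of the open sets
\[
O_{f,i}(u)=\{z\mid f(t,z,u)<2/i\text{ for some }t\ge i\}.
\]
Fix $f,i,\alpha$, put $\varepsilon=1/i$, and let $Q$ be as in (H). Consider the controls $u$ for which $O_{f,i}(u)\cap Q$ contains a compact set of $\mathcal M^\alpha$-content at least $c|Q|^\alpha$. They form an open set, since $f$ is continuous. This set is dense: the last inequality in (H) extends to $\overline K$, and controls which agree with $u_0$ on $(-\infty,T_0]$ converge to $u_0$ for $T_0\to\infty$. A generic $u$ lies in all of these countably many open dense sets. For such $u$, the remarks above show that $O_{f,i}(u)\cup(V\setminus\overline{Q_0})\in\mathcal G^D$. Now apply Theorem \ref{thmF}.
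\end{proof}

\section{Plates of initial states}\label{plates}

In this section we describe the initial states whose trajectories are close to each other at a given time, and we estimate the content of a Cantor family of such sets.

In a block of size $\nu$ define, for $t\ge1$ and $i=0,\dots,\nu-1$, the rescaled Bernstein polynomials and their \emph{weights} by
\[
b_{i,t}(\xi)=\xi^{\nu-1-i}(1-\xi/t)^i,\qquad a_i=\nu-1-2i .
\]
We suppress the index of the block.

\begin{lemma}\label{basis}
The $b_{i,t}$ of all blocks form a basis of $V$. For $w=\sum w_ib_{i,t}$ one has, uniformly in $t\ge1$,
\[
\|w\|\asymp\max|w_i|,\qquad \|e^{At}w\|\asymp\max t^{a_i}|w_i| .
\]
In particular, the states $z\in V$ with $\|z\|\le C$ and $\|\varphi^0(t,z,u)\|\le C\rho$ lie in a parallelepiped with edge lengths at most $C'\min(1,\rho t^{-a_i})$, where $C'$ is independent of $t,\rho,u$.
\end{lemma}

\begin{proof}
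The matrix of the $b_{i,t}$ with respect to the monomials $\xi^{\nu-1-i}$ is unitriangular, and its entries are polynomials in $1/t$. This gives the first estimate. From $b_{i,t}(\xi)=t^{\nu-1-i}b_{i,1}(\xi/t)$ we get
\begin{equation}\label{jets}
b_{i,t}^{(j)}(t)=t^{a_i}\,t^{i-j}\,b_{i,1}^{(j)}(1),
\end{equation}
which is zero for $j<i$ and nonzero for $j=i$. Hence the coordinates of the vectors $t^{-a_i}e^{Nt}b_{i,t}$ form a bounded triangular matrix with constant nonzero diagonal. Since $\|e^{At}w\|\asymp\|e^{Nt}w\|$, the second estimate follows. For the last assertion apply both estimates to the difference of two states.
\end{proof}

Suppose that in each block an integer $k$ with $0\le k<\nu$ is chosen. Let $F$ be spanned by the monomials of degree less than $\nu-k$ in all blocks, and $G$ by the other monomials. By unitriangularity, the projection to $F$ along $G$ is bijective on the span of the $b_{i,t}$ with $i\ge k$, and its inverse $J_t$ is a polynomial in $1/t$. Thus, for $y\in F$ and $t,t'\ge T\ge1$,
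\begin{equation}\label{J}
\|J_t\|\le C,\qquad \|J_t-J_{t'}\|\le C|t-t'|T^{-2},\qquad \|e^{At}J_ty\|\le Ct^{\max a_k}\|y\|,
\end{equation}
where the maximum is over the blocks. Suppose, furthermore, that one block with $k\ge1$ is distinguished. In this block put $g_t=b_{k-1,t}\in G$, and let $\ell(z)$ be the coefficient of $\xi^{\nu-k}$, so that $\ell(g_t)=1$. The plates will be parallel to $J_tF$ and will be moved in direction $g_t$.

Let $0<\sigma<1$ and $0<\delta<r\le1$. Construct the Cantor set in $[0,r]$ in which every interval is replaced by its two end pieces of relative length $\vartheta=2^{-1/\sigma}$. Let $i_*$ be the first stage with $r\vartheta^{i_*}\le\delta$. It has $M=2^{i_*}$ intervals. Let $\Delta_1,\dots,\Delta_{M-1}$ be the distances between their consecutive left endpoints. Two consecutive intervals are separated by the middle gap of an interval of an earlier stage, which contains both. Therefore
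\begin{equation}\label{gaps}
M\le2(r/\delta)^\sigma,\qquad \sum_j\Delta_j^\theta\le\sum_{i=0}^{i_*-1}2^i(r\vartheta^i)^\theta\quad\text{for }\theta>0 .
\end{equation}
Given $T,\tau\ge1$, times $T=t_1<\dots<t_M$, and $z_1\in V$, define
\begin{equation}\label{anchors}
\gamma_j=2\Delta_j+\tau T^{-2},\qquad z_{j+1}=z_j+\gamma_jg_{t_j}.
\end{equation}
The term $\tau T^{-2}$ will keep the plates apart although they turn with $t$.

\begin{lemma}\label{stack}
Assume that $M\tau T^{-2}\le r$ and $t_{j+1}-t_j\le C_1\gamma_jT^2$ for all $j$. Let numbers $\eta_j(y)$ with $|\eta_j(y)|\le\tau T^{-2}/8$ be given, and put
\[
K=\{z_j+J_{t_j}y+\eta g_{t_j}\mid 1\le j\le M,\ y\in F,\ \|y\|\le r,\ 0\le\eta-\eta_j(y)\le\delta\}.
\]
Then $K$ and all $z_j$ lie within distance $C_0r$ of $z_1$. If $r$ is sufficiently small in terms of $C_1$, then
\[
\mathcal M^{\dim F+\sigma}(K)\ge c\,r^{\dim F+\sigma}.
\]
The constants $C_0$ and $c$ depend only on the system and on $\sigma$.
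\end{lemma}

\begin{proof}
The first assertion follows from $\sum\gamma_j\le3r$. Fix $y$. The corresponding $M$ segments of $K$ lie in $z_1+y+G$, and $\ell$ maps them onto intervals of length $\delta$ with left endpoints $l_j=\ell(z_j+J_{t_j}y)+\eta_j(y)$. By (\ref{J}), for small $r$,
\[
l_{j+1}-l_j\ge\gamma_j-CC_1r\gamma_j-\gamma_j/4\ge\gamma_j/2\ge\Delta_j .
\]
Hence the map which translates each $[l_j,l_j+r\vartheta^{i_*}]$ onto the $j$-th interval of stage $i_*$ does not increase distances. The natural probability measure on the Cantor set gives mass at most $C(d/r)^\sigma$ to a set of diameter $d$. Consequently, in any cover of $K$ by dyadic cubes $Q_i$, the cubes meeting $z_1+y+G$ satisfy $\sum|Q_i|^\sigma\ge cr^\sigma$. A cube $Q_i$ occurs here for a set of $y$ of measure at most $|Q_i|^{\dim F}$. Integration over $\|y\|\le r$, as in Marstrand's slicing argument, concludes the proof.
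\end{proof}

When verifying (H), we take $z_1$ as the center of $Q$ and $r$ as a fixed small multiple of $|Q|$, so that $\overline K$ and the $z_j$ lie in $Q$. First $r$ is required to be small, and then $T$ is chosen large. The constants will be independent of $Q,r,u_0,T_0,T$, and $j$.

\section{Non-escaping states}\label{secN}

In this section we prove (\ref{formula}). We begin with an estimate for steering times.

\begin{lemma}\label{steer}
There is $C>0$ such that for all $x',x'',x^*\in R^0$ the system $\dot x=Ax+\pi^0Bu$ can be steered from $x'+Nx''$ to $x^*$, with a control taking values in $\frac12U$, in every integer time
\[
\theta\ge C\big(1+\|x'\|+\|x''\|^{1/2}+\|x^*\|\big).
\]
\end{lemma}

\begin{proof}
By controllability on $R^0$, the points reachable from $0$ in time one with controls in $\frac12U$ form a neighborhood of $0$ in $R^0$. Hence every forcing term $w(t)\in R^0$ of sufficiently small supremum norm can be replaced by such a control without changing the states at integer times. Choose polynomials $P_0,P_1$ with $\int_0^1P_i(t)\frac{(-t)^j}{j!}\,dt=\delta_{ij}$ for $0\le j\le n$, and put
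\[
w(t)=e^{St}\big[-\theta^{-1}P_0(t/\theta)x'-\theta^{-2}P_1(t/\theta)x''+\theta^{-1}P_0(1-t/\theta)e^{-S\theta}x^*\big].
\]
Expanding $e^{-Nt}$ gives $\int_0^\theta e^{-At}w(t)\,dt=-x'-Nx''+e^{-A\theta}x^*$. Thus $w$ performs the transfer, and it is small on $[0,\theta]$ if $C$ is large.
\end{proof}

\begin{theorem}\label{thmN}
Consider system (\ref{linear}), and let $d_0$ be defined by (\ref{formula}).

(i) For every $u\in\U$ one has $\NE(u)\subset e(u,0)+V+L^-$ and $\dH\NE(u)\le\dim L^-+d_0$.

(ii) For generic $u\in\U$ one has $\dH\NE(u)=\dim L^-+d_0$.

(iii) Assume that $R^0=L^0$. Then, for generic $u\in\U$, the set
\[
\{x\in\R^n\mid\omega(x,u)=\overline{h^1(E)}\}\subset\NE(u)
\]
is residual in $e(u,0)+L^0+L^-$ and has dimension $\dim L^-+d_0$ in every nonvoid open subset of this affine space.
\end{theorem}

\begin{proof}
(i) In (\ref{split}), the trajectory tends to infinity unless $w\in L^-$. Modulo $R^0$ one has $\varphi^0(t,z,u)=e^{St}e^{Nt}z$, and $e^{Nt}z$ is a nonconstant polynomial modulo $R^0$ unless $z\in V$. Hence $\NE(u)=e(u,0)+\NE^0(u)+L^-$, where $\NE^0(u)\subset V$ is the non-escaping set for $\varphi^0$. Taking the product with $L^-$ increases Hausdorff dimension by $\dim L^-$, so we have to show that $\dH\NE^0(u)\le d_0$.

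This is clear if $N|_V=0$, since then $d_0=\dim V$. Otherwise let $a$ be the smallest positive weight. It equals $1$ if some $\nu_j$ is even and $2$ if not. The number of nonpositive weights is $d_1=\sum\lceil\nu_j/2\rceil$, and $d_0=d_1+1/a$. For every $z\in\NE^0(u)$ there is $C\in\mathbb N$ such that $\|z\|\le C$ and $\|\varphi^0(t,z,u)\|\le C$ for infinitely many $t\in\mathbb N$. By Lemma \ref{basis}, for fixed $C$ and $t$ these states are covered by $O(t^{ad_1})$ balls of radius $t^{-a}$. The series $\sum_tt^{ad_1-a\alpha}$ converges for $\alpha>d_0$, and (i) follows.

(ii), (iii) \emph{Step 1: The uncontrollable part.} Choose a linear map $H:V\to\R^m$ such that $A+\pi^0BH$ is exponentially stable on $R^0$. On $V/R^0$ this map has imaginary spectrum, so $R^0$ has an invariant complement in $V$. Let $\Pi$ be the projection to it along $R^0$. On $V$ we have $\Pi A=(A+\pi^0BH)\Pi$ and $\Pi N=0$. Hence $\Pi e^{At}z=\Pi e^{St}z$ is bounded by $C\|z\|$, and
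\[
\psi(t,z,u):=\varphi^0(t,z,u)-\Pi e^{At}z\in R^0
\quad\text{solves}\quad
\dot\psi=A\psi+\pi^0B\,(u-H\Pi e^{At}z).
\]
Choose a dyadic cube $Q_0$ such that $H\Pi e^{At}z\in\frac12U$ for all $z\in Q_0$ and all $t$. A small cube at the origin will do. If $R^0=L^0$, then $\Pi=0$ and every cube will do. Since $\frac12U+\frac12U=U$, Lemma \ref{steer} applies to $\psi(\cdot,z,u)$ for any one $z\in Q_0$.

Fix $v\in\U$ and $x^*\in R^0$. For $V\ne\{0\}$ we verify (H) with $D=d_0$ for
\[
f(t,z,u)=\|e(u,t)-e(v,0)\|+\|\psi(t,z,u)-x^*\| .
\]
Given $\varepsilon$, choose $t^*\in\mathbb N$ such that $u(t+\cdot)=v$ on $[-t^*,t^*]$ implies $\|e(u,t)-e(v,0)\|\le\varepsilon/2$. Say that $z\in Q_0$ makes a \emph{visit} at time $t$ if $u(t+\cdot)=v$ on $[-t^*,t^*]$ and $\psi(t,z,u)=x^*$. To produce a visit, it suffices to steer $\psi(\cdot,z,u)$ to a suitable point of $R^0$ at time $t-t^*$ and then to apply the shifted control $v$. This point and the resulting point $\psi(t+t^*,z,u)$ are bounded independently of $t$ and $z$. By Lemma \ref{steer}, we can continue $u_0$ after $T_0$ so that $z_1$ makes a visit at any sufficiently large integer time $t_1=T$.

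If $N|_V=0$, then $f(T,z,u)\le\varepsilon$ for $\|z-z_1\|\le r$ and small $r$. This proves (H) in that case.

\emph{Step 2: A Cantor family of visits.} Let $N|_V\ne0$. Take $k=\lfloor\nu/2\rfloor$ in each block, so that $\dim F=d_1$ and $a_k\le0$. Distinguish a block with $a_{k-1}=a$. Let $0<\sigma<1/a$ and use (\ref{anchors}) with
\[
\tau=1,\qquad\delta=rT^{-a},\qquad t_{j+1}-t_j=\big\lceil C_2(1+\gamma_j^{1/a}T)\big\rceil,
\]
where $C_2\geq 1$ is specified below. Since $2\vartheta^{1/a}<1$, formula (\ref{gaps}) gives $M\le2T^{a\sigma}=o(T)$ and $\sum\Delta_j^{1/a}\le Cr^{1/a}$. Thus
\[
t_M-t_1\le CC_2(M+r^{1/a}T)\le T
\]
for small $r$ and large $T$. Moreover, $T^{-2}\le\gamma_j\le1$, and hence $t_{j+1}-t_j\le3C_2\gamma_jT^2$. So Lemma \ref{stack} applies.

Suppose that $z_j$ makes a visit at $t_j$. Then
\begin{equation}\label{next}
\psi(t_j+t^*,z_{j+1},u)=O(1)+\gamma_j(I-\Pi)e^{At^*}e^{St_j}e^{Nt_j}g_{t_j}.
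\end{equation}
In the distinguished block, $e^{Nt}g_t=\pm t^a\xi^{k-1}(1+\xi/t)^{\nu-k}$. For $a=1$ this is $\pm t\xi^{k-1}+O(1)$, and $\xi^{k-1}\in NV\subset R^0$. For $a=2$ it is
\[
\pm\big(k^{-1}t^2N\xi^k+(\nu-k)t\xi^k\big)+O(1),
\]
and $\xi^k\in NV\subset R^0$, because $k\le\nu-2$. The maps $e^{At^*}e^{St_j}$ are uniformly bounded, commute with $N$, and preserve $R^0$, on which $I-\Pi$ is the identity. Hence (\ref{next}) equals $x'+Nx''$ with $x',x''\in R^0$ and
\[
\|x'\|\le C(1+\gamma_jT),\qquad \|x''\|\le C\gamma_jT^2,\qquad x''=0\text{ if }a=1 .
\]
Here $C$ does not depend on $C_2$, since only $t_j\le2T$ was used. For large $C_2$, Lemma \ref{steer} therefore yields a visit of $z_{j+1}$ at $t_{j+1}$. By induction, one control produces all $M$ visits.

Let $K$ be as in Lemma \ref{stack} with $\eta_j(y)=0$. For $z=z_j+J_{t_j}y+\eta g_{t_j}\in K$, Lemma \ref{basis} and (\ref{J}) give
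\[
\|e^{At_j}(z-z_j)\|\le C(r+\delta T^a)\le Cr .
\]
Hence $f(t_j,z,u)\le\varepsilon$ for small $r$. This proves (H) with the exponents $\alpha=d_1+\sigma$.

\emph{Step 3: Conclusion.} Let $Z(u)$ be as in Proposition \ref{baire}. (For $V=\{0\}$, the Baire argument in its proof, with a single visit, gives $Z(u)=\{0\}$ for generic $u$.) By (\ref{split}) and the boundedness of $\Pi e^{At}z$, we have $e(u,0)+Z(u)+L^-\subset\NE(u)$. This proves (ii).

If $R^0=L^0$, use all dyadic cubes $Q_0$ and countably many pairs $(v,x^*)$ for which the points $e(v,0)+x^*$ are dense in $E$. For generic $u$, the set $Z(u)$ is then a dense $G_\delta$ set in $L^0$ of dimension at least $d_0$ in every nonvoid open set. For $x\in e(u,0)+Z(u)+L^-$ we have $\overline{h^1(E)}\subset\omega(x,u)$. The converse inclusion holds because, by (\ref{split}), the distance of $\varphi(t,x,u)$ to $E$ tends to zero. Together with (i), this proves (iii).
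\end{proof}

\begin{corollary}\label{cor}
Assume that $R^0=L^0$ and $\operatorname{rank}N\ge2$. For every $u\in\U$, Lebesgue almost every state in $e(u,0)+L^0+L^-$ tends to infinity. For generic $u$, the set $\NE(u)$ is not a countable union of manifolds.
\end{corollary}

\begin{proof}
There are two blocks of size at least $2$ or one of size at least $3$. In both cases $d_0<\dim L^0$, so $\NE(u)$ is a null set in this affine space. A countable union of manifolds is a countable union of compact sets, and compact null sets are nowhere dense. But $\NE(u)$ is residual for generic $u$.
\end{proof}

\section{Limit points at infinity}\label{secW}

In this section we treat the points on the equator for the chain of integrators
\begin{equation}\label{chain}
\dot x_0=x_1,\quad\dots,\quad\dot x_{n-2}=x_{n-1},\quad\dot x_{n-1}=u,\qquad n\ge2 .
\end{equation}
Here $V=\R^n$ is a single block. Let $\chi_z(t)$ be the first component of $\varphi(t,z,u)$. The other components are its derivatives, and $\chi_z(t)=\chi_0(t)+z(t)$.

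We identify $s\in\mathbb S^{n,0}$ with a unit vector $(s_0,\dots,s_{n-1})$. Its \emph{degree} is $q=\max\{i\mid s_i\ne0\}$. Throughout this section,
\[
p=n-q,\qquad k=\lfloor q/2\rfloor,\qquad
\sigma_q=\begin{cases}
0&\text{if }q=0\text{ or }q\text{ is odd},\\[1mm]
\dfrac{2}{3n-5}&\text{if }q=2,\\[3mm]
\dfrac{1}{2(n-q)}&\text{if }q\ge4\text{ is even}.
\end{cases}
\]

A trajectory close to $s$ satisfies, for some $\rho\ge1$ and a constant $C_*$,
\begin{equation}\label{event}
\|z\|\le C_*,\qquad \|\varphi(t,z,u)\|\le C_*\rho,\qquad|\chi_z^{(q)}(t)|\ge\rho .
\end{equation}
The following lemma bounds the set of times at which this can happen for any initial state.

\begin{lemma}\label{times}
Let $q\ge2$, fix $u$ and $C_*$, and let $T$ be large. For $\rho=T^{p-\kappa}$ with $0\le\kappa\le p$ put
\[
\beta_i=(q-1-2i+\kappa)_+,\qquad b=\min(1,\kappa/p+\beta_{q-1}).
\]
The times $t\in[T,2T]$ at which (\ref{event}) holds for some $z$ can be covered by $CT^b$ intervals of length one, where $C$ is independent of $T$ and $\kappa$.
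\end{lemma}

\begin{proof}
Note that $T^{-\beta_i}=\min(1,\rho T^{-a_i})$. For a function $\chi$ put $\hat\chi(\zeta)=\zeta^{n-1}\chi(1/\zeta)$. By induction on $i\le n$,
\begin{equation}\label{invert}
\hat\chi^{(i)}(1/t)=t^{-(n-1-2i)}\sum_{j\le i}c_{ij}t^{j-i}\chi^{(j)}(t),\qquad c_{ii}=(-1)^i,
\end{equation}
with constants $c_{ij}$. The transformation reverses the coefficients of a polynomial of degree less than $n$. Hence $c_{nj}=0$ for $j<n$, and all derivatives of $\hat z$ are uniformly bounded on $[0,1]$ for $\|z\|\le C_*$.

Put $\mu=\rho T^{-a_q}$, so that $T^{\beta_{q-1}}=\max(1,T^2/\mu)$. If $\mu\le T$, then $b=1$ and there is nothing to prove. Let $\mu>T$ and $\phi=\hat\chi_0^{(q-1)}$. Since $\hat\chi_z=\hat\chi_0+\hat z$, conditions (\ref{event}) and formula (\ref{invert}) imply, at $\zeta=1/t$,
\begin{equation}\label{phi}
|\phi'(\zeta)|\ge c\mu,\qquad|\phi(\zeta)|\le C(1+\mu T^{-2}).
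\end{equation}
These inequalities no longer involve $z$. Furthermore, $|\phi^{(p+1)}|=|\hat\chi_0^{(n)}|\le CT^{n+1}$ almost everywhere on $[\frac1{2T},\frac1T]$.

Divide this interval into $O(T^{\kappa/p})$ pieces whose length is at most a small multiple of $(\mu T^{-n-1})^{1/p}=T^{-1-\kappa/p}$. On each piece, $\phi'$ differs by at most $c\mu/4$ from a Taylor polynomial of degree less than $p$. The set where this polynomial has modulus at least $3c\mu/4$ consists of at most $2p$ intervals and contains all solutions of (\ref{phi}) in the piece. On each of these intervals $|\phi'|\ge c\mu/2$, so the solutions in it lie in an interval of length $C(\mu^{-1}+T^{-2})$. The corresponding interval of times has length at most $CT^{\beta_{q-1}}$. This gives $CT^{\kappa/p+\beta_{q-1}}$ unit intervals, and the bound $CT$ is trivial.
\end{proof}

\begin{theorem}\label{thmW}
Consider system (\ref{chain}) and define
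\[
D(s)=\begin{cases}
n/2+1&\text{for }s\in\mathbb S^{n,+},\\
n-\lfloor q/2\rfloor+\sigma_q&\text{for }s\in\mathbb S^{n,0}\text{ of degree }q.
\end{cases}
\]

(i) For all $u\in\U$ and all $s$ in the closed hemisphere, $\dH W(u,s)\le D(s)$.

(ii) For generic $u\in\U$ and all these $s$ simultaneously, $W(u,s)$ is residual and has dimension $D(s)$ in every nonvoid open subset of $\R^n$.
\end{theorem}

\begin{proof}
For $s\in\mathbb S^{n,+}$ both assertions follow from Theorem \ref{thmN}, since $E=\R^n$ and $d_0=n/2+1$. Let $s\in\mathbb S^{n,0}$.

(i) For $q\le1$ we have $D(s)=n$, so let $q\ge2$. If $z\in W(u,s)$, there is $C_*\in\mathbb N$ such that (\ref{event}) holds for arbitrarily large $t$. We may take $t\in[T,2T]$ with $T$ and $\rho\geq1$ powers of $2$. Since $|\chi_z^{(q)}(t)|=O(t^p)$, we may also assume that $\rho\le T^p$, after enlarging $C_*$.

Fix $C_*,T,\rho$. For each unit interval in Lemma \ref{times}, the corresponding states $z$ satisfy $\|\varphi(t',z,u)\|\le C\rho$ at one common time $t'\in[T,2T]$. By Lemma \ref{basis} they lie in a parallelepiped with edge lengths at most $CT^{-\beta_i}$. The $\beta_i$ are nonincreasing, so we can cover it by $C\prod_{i\ge k}T^{\beta_{k-1}-\beta_i}$ balls of radius $T^{-\beta_{k-1}}$. Taken over all unit intervals, the sum of the $(n-k+\sigma)$-th powers of the radii is at most
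\begin{equation}\label{sum}
CT^{\,b-\sum_{i\ge k}\beta_i-\sigma\beta_{k-1}}.
\end{equation}
We claim that
\begin{equation}\label{key}
b-\sum_{i\ge k}\beta_i\le\sigma_q\beta_{k-1}.
\end{equation}
For odd $q$ we have $\beta_k=\kappa$ and $q-1>k$, so the left side is at most $\kappa/p-\kappa\le0$. For even $q$ we have $\beta_k=(\kappa-1)_+$ and $\beta_{k-1}=\kappa+1$. If $q\ge4$, then $q-1>k$, and the left side is at most
\[
\frac\kappa p-(\kappa-1)_+\le\frac{\kappa+1}{2p}.
\]
If $q=2$, then $q-1=k$, and it is at most
\[
\min\Big(\frac\kappa p,\,2-\kappa\Big)\le\frac{3p}{3p+1}\cdot\frac\kappa p+\frac{2-\kappa}{3p+1}=\frac{2(\kappa+1)}{3n-5}.
\]
This proves (\ref{key}). Since $\beta_{k-1}\ge1$, the term (\ref{sum}) is at most $CT^{\sigma_q-\sigma}$ for $\sigma>\sigma_q$. For each $T$ there are $O(\log T)$ values of $\rho$. Thus the sum over all $\rho$ and $T$ converges, and (i) follows.

(ii) We verify (H) with $D=D(s)$ and arbitrary $Q_0$ for $f(t,z,u)=\|h^1(\varphi(t,z,u))-s\|$. This suffices: apply Proposition \ref{baire} to a countable dense set of points of each degree, and use that limit sets are closed. Note that $f$ is small if $\rho$ is large and $\|\varphi(t,z,u)-\rho s\|/\rho$ is small.

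Put $[x]=\max_i|x_i|^{1/(n-i)}$. This function is subadditive, and
\[
[e^{Nt}x]\le C([x]+|t|),\qquad[\rho s]\le\rho^{1/p}\quad\text{for }\rho\ge1 .
\]
The system is invariant under the scaling $t\mapsto\theta t$, $x_i\mapsto\theta^{n-i}x_i$, and any two points near $0$ can be joined in time one. Hence
\begin{equation}\label{transfer}
x\text{ can be steered to }x'\text{ in every positive time }\theta\ge C([x]+[x']).
\end{equation}

\emph{Step 1: $q=0$ or $q$ odd.} By (\ref{transfer}) there is $c_0>0$ such that, for large $T$, we can continue $u_0$ after $T_0$ with $\varphi(T,z_1,u)=c_0T^ps$. Let $K=\{z_1+J_Ty\mid y\in F,\ \|y\|\le r\}$. Since $a_k\le p$, formula (\ref{J}) gives $\|\varphi(T,z,u)-c_0T^ps\|\le CrT^p$ on $K$. Projection to $F$ shows that $\mathcal M^{n-k}(K)\ge cr^{n-k}$. This proves (H).

\emph{Step 2: The control for $q=2k\ge2$.} Now $a_{k-1}=p+1$ and $a_k=p-1$. Let $0<\sigma<\sigma_q$. We choose the parameters in (\ref{anchors}) as follows:
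\[
\begin{array}{llll}
\text{(a) }q\ge4\text{ or }n=3:&\sigma_q=\frac1{2p},&\tau=(T^{p-1}\log T)^{1/p},&\delta=T^{-2};\\[2mm]
\text{(b) }q=2\text{ and }n\ge4:&\sigma_q=\frac2{3p+1},&\tau=T^{(p-1)/(p+1)},&\delta=(\tau T^2\log T)^{-1}.
\end{array}
\]
Put $\rho=\tau^p$. In both cases $\tau\to\infty$ for $T\to\infty$, and
\begin{equation}\label{param}
T^{p-1}\le\tau^{p+1},\qquad\delta T^{p+1}=o(\rho),\qquad M\tau\log T=o(T).
\end{equation}
The last relation follows from $M\le2\delta^{-\sigma}$ and $\sigma<\sigma_q$. With $P=n-k+1\ge p+2$ define
\[
t_1=T,\qquad t_{j+1}-t_j=C_2(\tau+\theta_j),\qquad\theta_j=(\gamma_jT^{p+1})^{1/P}.
\]
By (\ref{param}), every $\lambda\ge\tau$ satisfies $(\lambda T^{p-1})^{1/P}\le\lambda$. Taking $\lambda=\gamma_jT^2$ gives $t_{j+1}-t_j\le2C_2\gamma_jT^2$, so Lemma \ref{stack} applies. Taking $\lambda=\tau$ gives $\theta_j\le\tau+(2\Delta_jT^{p+1})^{1/P}$. The sum in (\ref{gaps}) is geometric and has $O(\log T)$ terms. Estimating each term by the values for $i=0$ and $i=i_*$, and using (\ref{param}), we obtain
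\[
t_M-t_1\le CC_2\Big(M\tau+\log T\,\big(T^{(p+1)/P}+M(\delta T^{p+1})^{1/P}\big)\Big)=o(T).
\]

By (\ref{jets}), coordinate $i$ of $\gamma_je^{Nt_j}g_{t_j}$ vanishes for $i<k-1$. For $i\ge k-1$ its modulus is at most $C\theta_j^PT^{k-1-i}\le C\theta_j^{n-i}$, since $\theta_j\le T$. Hence
\[
\big[e^{N\tau}(\rho s+\gamma_je^{Nt_j}g_{t_j})\big]+\big[e^{-N\tau}\rho s\big]\le C(\tau+\theta_j).
\]
For large $C_2$, property (\ref{transfer}) allows us to steer the first of these two points to the second on $[t_j+\tau,t_{j+1}-\tau]$. For large $T$ we can also steer the trajectory of $z_1$ to the second point on $[T_0,T-\tau]$. Inductively we obtain a continuation $u$ of $u_0$ with
\begin{equation}\label{hits}
\varphi(t_j,z_j,u)=\rho s\quad\text{and}\quad u=0\text{ on }[t_j-\tau,t_j+\tau],\qquad j=1,\dots,M .
\end{equation}

In case (a) take $\eta_j(y)=0$ in Lemma \ref{stack}. For $z=z_j+J_{t_j}y+\eta g_{t_j}\in K$,
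\[
\|\varphi(t_j,z,u)-\rho s\|\le C(T^{p-1}+\delta T^{p+1})=o(\rho),
\]
and (H) follows with $\alpha=n-k+\sigma$.

\emph{Step 3: Case (b).} Here the time of approach to $s$ will depend on the state, and the plates will be curved. We have $k=1$, $g_t=g:=\xi^{p+1}$, and $T^{p-1}=\rho\tau$. Fix $j$ and $y$ with $\|y\|\le r$, and consider
\[
z=z_j+w+\eta g,\qquad w=J_{t_j}y,\qquad|\eta|\le\tau T^{-2}/4 .
\]
The polynomial $w$ is a combination of the $b_{i,t_j}$, $i\ge1$, with coefficients $O(r)$. Hence $w(t_j)=0$, and on $[t_j-\tau,t_j+\tau]$ we have $|w^{(i)}|\le CrT^{p-i}$ and $|\eta g^{(i)}|\le C\tau T^{p-1-i}$. By (\ref{hits}), $\chi_{z_j}(t_j+\xi)=\rho(s_0+s_1\xi+s_2\xi^2/2)$ for $|\xi|\le\tau$. Since $\tau=o(T)$, it follows for large $T$ and $|\xi|\le\tau$ that
\[
\chi_z'(t_j+\xi)=\rho s_1+\rho s_2\xi+O(r\rho\tau),\qquad
\chi_z^{(i)}(t_j+\xi)=\rho s_i+o(\rho)\quad(2\le i<n).
\]
Recall that $s_2\ne0$. For small $r$, the equation $\chi_z'(t_j+\xi)=\rho s_1$ therefore has a unique solution $\xi(\eta)$ in $[-\tau,\tau]$. It is smooth in $\eta$, and $|\xi(\eta)|\le Cr\tau$. Put $\Psi(\eta)=\chi_z(t_j+\xi(\eta))$. Implicit differentiation gives
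\[
\Psi'(\eta)=g-\rho s_1g'/\chi_z''\asymp T^{p+1},
\]
with all functions evaluated at $t_j+\xi(\eta)$. Furthermore, $w(t_j)=0$ and $|w'|\le Cr\rho\tau$ imply, for large $T$,
\[
|\Psi(0)-\rho s_0|\le Cr^2\rho\tau^2=Cr^2\,\tau T^{-2}\,T^{p+1}.
\]
For small $r$ there is thus $\eta_j(y)$ with $|\eta_j(y)|\le\tau T^{-2}/8$ and $\Psi(\eta_j(y))=\rho s_0$. For $0\le\eta-\eta_j(y)\le\delta$, relation (\ref{param}) gives $\Psi(\eta)=\rho s_0+o(\rho)$. Hence every point of the set $K$ in Lemma \ref{stack} satisfies $\varphi(t_j+\xi(\eta),z,u)=\rho s+o(\rho)$, uniformly. This proves (H) with $\alpha=n-1+\sigma$.
\end{proof}

\section{Examples}\label{examples}

The first two examples illustrate the formulas and the assumption in Theorem \ref{thmN}(iii).

\begin{example}
For (\ref{chain}), the maximal dimensions of $W(u,s)$ are as follows.
\[
\begin{array}{c|c|ccccc}
n&s\in\mathbb S^{n,+}&q\le1&q=2&q=3&q=4&q=5\\\hline
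3&5/2&3&5/2&&&\\
4&3&4&23/7&3&&\\
5&7/2&5&21/5&4&7/2&\\
6&4&6&67/13&5&17/4&4
\end{array}
\]
For the triple integrator, $\NE(0)$ is a line. For generic $u$, the states with a trajectory dense in $\R^3$ form a residual set of dimension $5/2$, while almost every state tends to infinity.
\end{example}

\begin{example}
Let $\dot x_0=x_1+u$, $\dot x_1=0$, and $U=[-1,1]$. Then $R^0=\R\times\{0\}$, $V=\R^2$, and $d_0=2$. For generic $u$ the set $\NE(u)$ has dimension $2$. It is never dense, since all states with $|x_1|>1$ tend to infinity.
\end{example}

For the double integrator, Corollary \ref{cor} does not apply. Here the non-escaping sets can be determined completely. The result resembles the theorem of Hahn and Sierpi\'nski that every $F_{\sigma\delta}$ subset of $\R$ is the convergence set of a sequence of continuous functions. For escaping sets of iterated maps cf.\ Short and Sixsmith \cite{SS}.

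\begin{example}
Let $\dot x_0=x_1$, $\dot x_1=u$, and $U=[-1,1]$. We claim that \emph{the sets $\NE(u)$ are exactly the sets $\R\times Z$, where $Z\subset\R$ is a countable union of $G_\delta$ sets.}

Every $\NE(u)$ has this form, since it is invariant under translations of $x_0$ and equals $\bigcup_i\bigcap_l\bigcup_{t\ge l}\{x\mid\|\varphi(t,x,u)\|<i\}$. The control $u\equiv1$ gives $Z=\varnothing$.

Now let $Z=\bigcup_{i\ge1}\bigcap_{l\geq1}O_{i,l}\ne\varnothing$ with open sets $O_{i,l}$ decreasing in $l$. Write each $O_{i,l}$ as a countable union of compact intervals having neighborhoods in $O_{i,l}$ such that each point lies in only finitely many of these neighborhoods. Enumerate the intervals for all pairs $(i,l)$ as $I_j$, $j\in\mathbb N$. Let $i_j$ be the first index of the corresponding pair, and take the neighborhood $I_j'$ to be the open $2\varepsilon_j$-neighborhood of $I_j$. If $b\in Z$, then $b\in I_j$ for infinitely many $j$ with the same $i_j$. Conversely, if $b\in I_j'$ for infinitely many $j$ with bounded $i_j$, then $b\in Z$.

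Choose a smooth function $Y$ which vanishes on $(-\infty,0]$ and, after an initial move, consists of alternately increasing and decreasing passages, separated by pauses. The $j$-th passage crosses $[-j,j]\cup I_j'$. While $Y$ is in this set, its speed $|Y'|$ is at least $i_j$; it equals $i_j$ on $I_j$ and is at least $j$ at distance $\ge\varepsilon_j$ from $I_j$. Put
\[
u(t)=-t^{-1}(Y'+Y'')(\log t)\ \text{ for }t>0,\qquad u(t)=0\ \text{ for }t\le0 .
\]
By delaying the moves we achieve that $|u|\le1$ and that the $j$-th passage of $Y(\log t)$ starts after $t=j/\varepsilon_j$. The solution with initial state $(0,b)$ is
\[
x_0(t)=t\,(b-Y(\log t)),\qquad x_1(t)=b-Y(\log t)-Y'(\log t).
\]
If $b\in I_j$, it has norm $i_j$ at some time in the $j$-th passage. Hence $(0,b)\in\NE(u)$ for $b\in Z$. Conversely, suppose that its norm is at most $C$ at arbitrarily large times. At these times $|Y-b|\le C/t$ and $|Y'|\le2C$, so they eventually belong to passages with $j\to\infty$. For large $j$ it follows that $i_j\le2C$, $\operatorname{dist}(Y,I_j)<\varepsilon_j$, and $|Y-b|<\varepsilon_j$. Thus $b\in I_j'$ for infinitely many $j$ with $i_j\le2C$, and $b\in Z$.
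\end{example}

\end{document}
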